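# An Anticycling Rule for Multichain Policy Iteration That Depends Only on the Solution Set of the Evaluation Equations

Claude

*Autonomous unpublished manuscript*

In finite undiscounted Markov Renewal Programs, the equations that evaluate a policy leave one additive constant free per subchain. The familiar rules that keep the Policy Iteration Algorithm from cycling fix these constants by consulting the recurrent states or the preceding iteration. We show that the set of solutions alone suffices: a linear program over the nonnegative solutions makes a choice under which the algorithm always terminates. We also show that the more obvious choices fail. On six or more states, any choice from the solution set can be trapped among suboptimal policies if it commutes with a change of sign, or if it minimizes a fixed nonconstant convex function of the differences between relative values.

(DYNAMIC PROGRAMMING–MARKOV, FINITE STATE; DYNAMIC PROGRAMMING–SEMI-MARKOV; ANTICYCLING RULES)

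## 1. Introduction and Summary

Let a Markov Renewal Program (MRP) have states $\Omega=\{1,\dots,N\}$ and finitely many alternatives $k\in K(i)$ in each state $i$. Using $k$ in $i$ earns an expected reward $q_i^k$ and leads to $j$ with probability $P_{ij}^k$, after an expected time $\tau_{ij}^k>0$. Put $H_{ij}^k=P_{ij}^k\tau_{ij}^k$. The program is *deterministic* if every $P_{ij}^k$ is 0 or 1. Vector inequalities are componentwise, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones.

A *policy* $\delta$ picks one alternative in each state, and $q(\delta),P(\delta),H(\delta)$ collect the corresponding data. The closed irreducible sets $C^1,\dots,C^n$ of $P(\delta)$ are its *subchains*, and their union $R(\delta)$ is the set of recurrent states. Write $\Phi_i^m$ for the probability of reaching $C^m$ from $i$. The policy is evaluated through

$$g=P(\delta)g,\tag{1}$$

$$v=q(\delta)-H(\delta)g+P(\delta)v.\tag{2}$$

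These equations determine the gain $g=g(\delta)$. The relative value vectors $v$ fill an affine set

$$V(\delta)=v^0+\operatorname{span}\{\Phi^1,\dots,\Phi^n\},\tag{3}$$

which we call a *solution set* (Denardo and Fox [4, Lemma 1]). The Policy Iteration Algorithm (PIA) of [4], [7], [8] runs as follows.

*Step 0:* Take any policy $\delta$.

*Step 1 (Policy evaluation):* Compute $g=g(\delta)$ and choose $v\in V(\delta)$.

*Step 2 (Policy improvement):* In each state $i$, let $\Gamma_i$ consist of the alternatives that maximize $\sum_jP_{ij}^kg_j$. Let $\pi(i)$ maximize the test quantity

$$Y_i^k=q_i^k-\sum_jH_{ij}^kg_j+\sum_jP_{ij}^kv_j-v_i$$

over $\Gamma_i$, keeping $\pi(i)=\delta(i)$ whenever possible. Stop if $\pi=\delta$. Otherwise return to Step 1 with $\pi$.

If the PIA stops, its last policy has maximal gain [4]. Schweitzer and Federgruen [10] showed that a poor choice in Step 1 can keep it from stopping. The standard remedies are these.

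*Rule A.1* ([4], [7], [8]): Make $v$ vanish at the first state of each subchain.

*Rule A.2* (Blackwell [3]): Give $v$ stationary mean zero on each subchain.

*Rule A* ([10], containing both): Use the same values on a subchain under all policies that share it and agree on it.

Federgruen and Spreen [5] dispensed with finding the subchains by remembering the preceding iteration. If a reachability test shows that the gain has risen, they accept any solution that Gaussian elimination supplies. If it has not risen, they retain the old values at all states that cannot reach a changed alternative. Spreen [11] gave a further, weaker rule, which we know only from its published summary. The algorithm of Akian, Cochet-Terrasson, Detournay and Gaubert [1] for games likewise derives the new vector from the old one when the gain is unchanged.

Can the choice be left to the equation solver in *every* iteration, with neither the recurrent states nor the past available? The purpose of this paper is to answer this question, which we have not seen raised.

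A *selection rule* is a map $s$ that assigns a point $s(V)\in V$ to each solution set $V$. One example is the solution of least Euclidean norm, given by the Moore–Penrose inverse. Another is the solution whose free variables in the reduced echelon form are zero. A rule is *anticycling* if the PIA with $v=s(V(\delta))$ terminates for every MRP and every initial policy. A rule *fails on $N$ states* if, in some $N$-state program with unit holding times and at most two alternatives per state, the PIA can alternate forever between two policies of gain zero although the maximal gain is positive in every state.

A *frame* is a set $\theta=\{i_1,\dots,i_n\}$ of states with $\Phi^m_{i_m}=1$ for each $m$. Its members may all be transient. The frames can be read off from $V$, whereas the recurrent states in general cannot (Lemma 2). Our rule is the following.

*Rule B:* Take any frame $\theta$ of $V$. Among the **nonnegative** $v\in V$, minimize $\sum_{i\in\theta}v_i$. Among the minimizers, take one that maximizes $\sum_{i\in\Omega}v_i$.

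In a deterministic program, Rule B simply takes the least nonnegative solution. Section 2 proves that Rule B is anticycling, and §3 implements it in polynomial time per iteration. Section 4 shows that its two unusual features, a preferred sign and an objective that varies with $V$, cannot be removed:

(a) For $N\ge6$, no selection rule serves for both maximizing and minimizing the gain. In particular, every rule with $s(-V)=-s(V)$ fails, including the two examples above.

(b) For $N\ge5$, every rule that minimizes a fixed nonconstant convex function of the differences $v_i-v_j$ fails, however its ties are broken.

We also determine exactly which members of a natural family containing the Moore–Penrose rule are anticycling. Arithmetic is exact throughout. Our results concern the information that the PIA needs; we claim no saving of work over [5].

## 2. The Anticycling Rule

The first lemma is essentially known ([4], [10], [5, Theorem 1]). We prove it in the form needed here.

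LEMMA 1. *Let Step 2 lead from $\delta$ and $v\in V(\delta)$ to $\pi\ne\delta$.*

(a) *$g(\pi)\ge g(\delta)$.*

(b) *If $g(\pi)=g(\delta)$, then every subchain of $P(\pi)$ is a subchain of $P(\delta)$. Moreover, some $w\in V(\pi)$ satisfies $w\ge v$, $w\ne v$, and $w_i=v_i$ for $i\in R(\pi)$.*

PROOF. Write $g=g(\delta)$, $P=P(\pi)$ and $Y=q(\pi)-H(\pi)g+Pv-v$. Let $\Pi$ be the Cesàro limit of the powers of $P$. Step 2 gives $Pg\ge g$. If $(Pg)_i=g_i$, then $\delta(i)\in\Gamma_i$, so $Y_i\ge0$, with equality exactly when $\pi(i)=\delta(i)$.

(a) Let $C$ be a subchain of $P$, with stationary distribution $\mu$. Since $\mu(Pg-g)=0$, we have $Pg=g$ on $C$. Hence $g$ has a constant value $g_C$ on $C$, and $Y\ge0$ there. Multiplying $Y$, and equation (2) for $\pi$, by $\mu$ gives

$$0\le\mu Y=\big(g(\pi)_C-g_C\big)\,\mu H(\pi)\mathbf 1.\tag{4}$$

Thus $g(\pi)\ge g$ on $R(\pi)$, and $g(\pi)=\Pi g(\pi)\ge\Pi g\ge g$.

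(b) Now $Pg=g$ everywhere, so $Y\ge0$ and $Y\ne0$. By (4), $Y$ vanishes on $R(\pi)$. Hence $\pi=\delta$ on $R(\pi)$, which proves the first assertion. As $Y$ is supported on transient states, $u=\sum_{l\ge0}P^lY$ converges. It satisfies $u=Y+Pu\ge Y$ and vanishes on $R(\pi)$. Take $w=v+u$. Q.E.D.

Let $\Phi$ be the $N\times n$ matrix with columns $\Phi^m$. Its rows are probability vectors. For a matrix $U$, let $U_\theta$ denote the submatrix of rows in $\theta$.

LEMMA 2. *Let $V$ be a solution set, and let the columns of $U$ be a basis of its direction space.*

(a) *The frames are the $n$-element sets $\theta$ that maximize $|\det U_\theta|$. Hence $V$ determines the frames, and it determines the vectors $\Phi^m$ up to order.*

(b) *For any two frames $\theta,\theta'$, the difference $\sum_{i\in\theta}v_i-\sum_{i\in\theta'}v_i$ is constant on $V$.*

(c) *Let $\Psi$ be any $N\times n$ matrix of probability rows such that $\Psi_\theta$ is a permutation matrix, and let $z\in\mathbb R^N$. Then $z+\operatorname{range}\Psi$ is the solution set of a policy, in some program, whose recurrent states are exactly $\theta$.*

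PROOF. (a) We have $U=\Phi M$ with $M$ nonsingular, so $\det U_\theta=\det\Phi_\theta\det M$. By Hadamard's inequality $|\det\Phi_\theta|\le1$, with equality exactly when the rows of $\Phi_\theta$ are distinct unit vectors. Equality is attained by taking one state from each subchain. For a frame $\theta$, the columns of $UU_\theta^{-1}$ are the $\Phi^m$.

(b) Adding $\sum_mc_m\Phi^m$ to $v$ adds $\sum_mc_m$ to both sums.

(c) Let each state $i$ move, in unit time, to the member $j$ of $\theta$ with $\Psi_j^m=1$ with probability $\Psi_i^m$. Put $q=z-Pz$. The members of $\theta$ are absorbing and all other states are transient. The gain is zero, $z$ solves (2), and the absorption probabilities are given by $\Psi$. Q.E.D.

By (c), *every* frame of $V$ is the recurrent set of some policy with solution set $V$. A selection rule therefore cannot hold the recurrent values fixed by locating them. The next theorem lets these values move, and controls their sum instead.

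THEOREM 1. *Let $F:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be nonincreasing in each coordinate. Suppose that on every solution set $V$, with frame $\theta$, the function*

$$J(v)=F(v)+\sum_{i\in\theta}v_i$$

*attains a finite minimum, and that the minimizers form a compact set. Let $s(V)$ be a minimizer with the largest sum of components. Then the PIA with the rule $s$ never returns to a policy it has left, and so it terminates with a policy of maximal gain. In particular, Rule B is anticycling.*

PROOF. By Lemma 2(a) and (b), the set of minimizers depends on $V$ alone.

Suppose that the PIA generates $\delta_0,\delta_1,\dots,\delta_L=\delta_0$, with $L\ge1$ and consecutive policies distinct. By Lemma 1(a) these policies have the same gain. By Lemma 1(b) their families of subchains are nested, and hence equal. Take one state from each subchain. This gives a set $\theta$ of recurrent states that is a frame for every $\delta_l$, and we use it to define $J$ throughout.

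Put $v^l=s(V(\delta_l))$. Lemma 1(b) supplies $w\in V(\delta_{l+1})$ with $w\ge v^l$, $w\ne v^l$ and $w=v^l$ on $\theta$. Therefore

$$J(v^{l+1})\le J(w)\le J(v^l).$$

Since $v^L=v^0$, equality holds for every $l$. Each such $w$ is then a minimizer, so

$$\sum_iv_i^{l+1}\ge\sum_iw_i>\sum_iv_i^l\qquad(0\le l<L).$$

This contradicts $v^L=v^0$.

For Rule B, let $F$ be zero on the nonnegative orthant and $+\infty$ elsewhere. Nonnegative solutions exist because $V$ is invariant under adding multiples of $\mathbf 1$. The map $v\mapsto(v_i)_{i\in\theta}$ is an affine bijection from $V$ onto $\mathbb R^n$. Hence the sets $\{v\in V:J(v)\le c\}$ are compact, and the hypotheses hold. Q.E.D.

Rule B is not a case of Rule A. Let states 1 and 2 be absorbing with zero reward, and let state 3 move to state 1 with reward either $-2$ or $-1$. Starting from the worse alternative, Rule B selects $(2,0,0)$ and then $(1,0,0)$. Thus $v_1-v_2$ changes although neither the gain nor the subchains do.

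## 3. A Procedure for the Policy Evaluation Step

Rule B can be carried out without examining the transition graph. Step 2 below is the successive projection method of Araújo et al. [2]. Gillis and Vavasis [6] analyzed it for separable matrix factorization, where the volume criterion of Lemma 2(a) is also familiar.

*Evaluation procedure*

*Step 1.* Apply Gaussian elimination to (1), (2), with any pivoting. Obtain $g$, one solution $v^0$, and an $N\times n$ matrix $U$ whose columns are a basis of the null space of $I-P(\delta)$.

*Step 2.* Start with $\theta=\emptyset$ and a copy of $U$. Do the following $n$ times: select a row of greatest Euclidean length, add its index to $\theta$, and project all rows onto the orthogonal complement of that row.

*Step 3.* Minimize $\sum_{i\in\theta}(v^0+Uc)_i$ over $c\in\mathbb R^n$, subject to $v^0+Uc\ge0$. Maximize $\sum_{i\in\Omega}(v^0+Uc)_i$ over the optimal face, and return $v=v^0+Uc$.

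THEOREM 2. *Step 2 finds a frame in $O(Nn^2)$ arithmetic operations. The procedure implements Rule B, and it runs in polynomial time for rational data.*

PROOF. Write $U=\Phi M$, and let $M_1,\dots,M_n$ be the linearly independent rows of $M$. Suppose the rows selected so far belong to states $i_m$ with $\Phi^m_{i_m}=1$, for $m$ in a proper subset $S$ of $\{1,\dots,n\}$. The projections made so far amount to projecting orthogonally to all $M_m$ with $m\in S$. The images $\widetilde M_m$, $m\notin S$, are linearly independent, and the current row $i$ is

$$\sum_{m\notin S}\Phi_i^m\widetilde M_m.$$

All rows thus lie in the simplex with vertices $0$ and $\widetilde M_m$ $(m\notin S)$, and each nonzero vertex occurs as a row. Squared length is strictly convex, so a longest row is a nonzero vertex. Its index $i$ has $\Phi_i^m=1$ for some $m\notin S$. By induction, $\theta$ is a frame.

Each round takes $O(Nn)$ operations, and Step 3 is Rule B. Elimination, orthogonal projection and linear programming all take polynomial time on rational data. Q.E.D.

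The linear programs have only $n$ variables. In a deterministic program they are unnecessary, because the $\Phi^m$ are then the indicators of the blocks of a partition of $\Omega$. One shifts $v^0$ on each block until its smallest entry there is zero.

## 4. Selection Rules That Cycle

EXAMPLE. Consider the following deterministic program with unit holding times. Each entry gives the next state and the reward.

TABLE

| $i$ | $k=1$ | $k=2$ |
|---|---|---|
| 1 | to 1, reward 0 | to 3, reward −8 |
| 2 | to 2, reward 0 | to 4, reward −8 |
| 3 | to 2, reward 11 | to 1, reward 7 |
| 4 | to 2, reward 7 | to 1, reward 11 |

Let $\delta=(1,1,1,1)$ and $\pi=(1,1,2,2)$. Both have gain zero, and their solutions of least norm are $(0,-6,5,1)$ and $(-6,0,1,5)$. Under $\delta$ the unused alternatives have test quantities $-3,-1,2,10$. Under $\pi$ they have $-1,-3,10,2$. The Moore–Penrose rule therefore alternates between $\delta$ and $\pi$, and never finds the circuit $1\to3\to2\to4\to1$, whose gain is $3/2$. Rule B reaches this circuit from $\delta$ in two improvement steps.

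All our negative results use the same mechanism. The policies in the cycles below have gain zero, so it would not help to let $s$ depend on $g$ as well.

LEMMA 3. *Let $a,b,x,y$ be distinct states. Let $h\le h'$ be vectors in $[0,1]^N$ with*

$$h_a=1,\qquad h'_b=0,\qquad h_x=h_y=0,\qquad h'_x=h'_y=1.$$

*Let $z'-z=\varepsilon(e_y-e_x)$ with $\varepsilon>0$, and put $V=z+\operatorname{span}\{\mathbf 1,h\}$ and $V'=z'+\operatorname{span}\{\mathbf 1,h'\}$. Suppose that*

$$s(V)=z+th+c\mathbf 1,\qquad s(V')=z'-t'h'+c'\mathbf 1,\qquad t,t'>\varepsilon.$$

*Then $s$ fails on $N$ states. If $h$ and $h'$ are 0–1 vectors, it fails in a deterministic program.*

PROOF. Put $z^0=z-\varepsilon e_x=z'-\varepsilon e_y$, and take unit holding times. We specify the rewards through

$$\rho_i^k=q_i^k+\sum_jP_{ij}^kz_j^0-z_i^0.$$

The rewards $\rho$ and $q$ give the same gains. When $g=0$ and $v=z^0+u$, the test quantity is $\rho_i^k+\sum_jP_{ij}^ku_j-u_i$.

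Under $\delta$, state $i$ moves to $a$ with probability $h_i$ and otherwise to $b$, with $\rho=\varepsilon$ at $x$ and $\rho=0$ elsewhere. Under $\pi$, it moves to $a$ with probability $h_i'$ and otherwise to $b$, with $\rho=\varepsilon$ at $y$ and $\rho=0$ elsewhere. Where $h_i=h'_i$, these are one and the same alternative. In particular, $a$ and $b$ are absorbing under both policies. Give $a$ an *exit* to $x$ and give $b$ an exit to $y$, each with $\rho=-\varepsilon/2$.

Then $g(\delta)=g(\pi)=0$, $V(\delta)=V$ and $V(\pi)=V'$. Multiples of $\mathbf 1$ do not affect the tests.

Under $\delta$ we may take $u=\varepsilon e_x+th$. Where $h_i<h_i'$, the alternative $\pi(i)$ has test quantity

$$t(h_i'-h_i)+\varepsilon(e_y-e_x)_i>0.$$

The exits at $a$ and $b$ have test quantities $\varepsilon/2-t$ and $-\varepsilon/2$, both negative. So the next policy is $\pi$.

Under $\pi$ we may take $u=\varepsilon e_y-t'h'$. Where $h_i<h_i'$, the alternative $\delta(i)$ has test quantity

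$$t'(h_i'-h_i)+\varepsilon(e_x-e_y)_i>0.$$

The exits have test quantities $-\varepsilon/2$ and $\varepsilon/2-t'$. So the next policy is $\delta$.

Finally, use both exits, $\delta(x)$ and $\pi(y)$. Every state then leads to the circuit $a\to x\to b\to y\to a$, whose gain is $\varepsilon/4$. Q.E.D.

Define the *mirror image* of $s$ by $s^-(V)=-s(-V)$. Using $s$ in the minimizing version of the PIA is equivalent to negating the rewards and using $s^-$ in the maximizing version. Rule A is indifferent to the direction of optimization. No selection rule can be.

THEOREM 3. *Let $N\ge6$, and let $s$ be any selection rule. Then $s$ or $s^-$ fails in a deterministic program on $N$ states. In particular, every rule with $s(-V)=-s(V)$ fails.*

PROOF. Partition $\Omega$ into groups $G_1,G_2,G_3$ of at least two states each, with indicator vectors $\chi_1,\chi_2,\chi_3$. Let $d_j$ be the difference of the unit vectors of two states in $G_j$. Arrange the following nine pairs $(k,o)$ in a circle:

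$$(1,0),\ (2,d_3),\ (1,2d_3),\ (2,0),\ (3,d_1),\ (2,2d_1),\ (3,0),\ (1,d_2),\ (3,2d_2).$$

Neighbors $(k,o)$ and $(l,o')$ always have $k\ne l$ and $o'-o=\varepsilon(e_y-e_x)$. Here $\varepsilon\in\{1,2\}$, and $x,y$ lie in the group other than $G_k$ and $G_l$.

Consider the 144 grid points $\zeta=5(p\chi_1+r\chi_2)$, with integers $1\le p,r\le12$. For each grid point and each of the nine pairs, define $t(\zeta,k,o)$ by

$$s\big(\zeta+o+\operatorname{span}\{\mathbf 1,\chi_k\}\big)=\zeta+o+t(\zeta,k,o)\chi_k+c\mathbf 1.$$

The argument of $s$ is a solution set by Lemma 2(c).

Fix $(k,o)$. Grid points give the same solution set when they have the same $r$ (if $k=1$), the same $p$ (if $k=2$), or the same $p-r$ (if $k=3$). The grid thus splits into 12, 12 or 23 classes. Within a class the selected vector is the same, so the values of $t$ differ by nonzero multiples of 5. At most one point per class therefore has $|t|\le2$.

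Each $k$ occurs in three pairs, so at most $3(12+12+23)=141$ grid points have $|t|\le2$ for some pair. Choose another grid point $\zeta$. All nine of its values satisfy $|t|>2$. Since nine is odd, two neighbors $(k,o)$ and $(l,o')$ have values of the same sign.

If both values are positive, apply Lemma 3 to $s$ with

$$a\in G_k,\quad b\in G_l,\quad h=\chi_k,\quad h'=\mathbf 1-\chi_l,\quad z=\zeta+o,\quad z'=\zeta+o'.$$

If both are negative, apply it to $s^-$ with $-z$ and $-z'$, interchanging $x$ and $y$. Q.E.D.

No continuity or linearity was assumed. The theorem covers every $\{1\}$-inverse of $I-P(\delta)$ whose choice of solution depends on the solution set alone, and every rule that minimizes a strictly convex norm. It also confirms that Rules A.1 and A.2 cannot be computed from the solution set.

We next allow asymmetric criteria and arbitrary tie-breaking. Suppose $s(V)$ minimizes a fixed convex function $F:\mathbb R^N\to\mathbb R\cup\{+\infty\}$, with a finite minimum on each solution set. Then $s(V)$ also minimizes the finite convex function $f(v)=\min_cF(v+c\mathbf 1)$. If $f$ is constant, $F$ leaves the differences $v_i-v_j$ entirely to the tie-breaking. The next theorem treats all other cases.

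THEOREM 4. *Let $N\ge5$. Let $f:\mathbb R^N\to\mathbb R$ be convex and nonconstant, with $f(v+c\mathbf 1)=f(v)$ for all $v$ and $c$. If $s(V)$ minimizes $f$ over $V$ for every solution set $V\subseteq\mathbb R^N$, then $s$ fails on $N$ states.*

PROOF. A finite convex function is locally Lipschitz and differentiable almost everywhere [9, Theorems 10.4 and 25.5]. Since $f$ is not constant, there is a point $z^0$ at which $\gamma=-\nabla f(z^0)$ exists and is nonzero. Its components sum to zero. We first find $h,h'$ as in Lemma 3 with

$$\gamma\cdot h>0>\gamma\cdot h'.\tag{5}$$

If $\gamma$ has two positive components $\gamma_a,\gamma_b$, take $h=e_a$ and $h'=\mathbf 1-e_b$. Let $x,y$ be any two other states.

Otherwise $\gamma$ has just one positive component $\gamma_k$. Choose $x$ with $\gamma_x<0$, and three further states $a,b,y$. Then $\gamma_a\le0$ and $\gamma_a+\gamma_k\ge-\gamma_x$. Hence some $\alpha\in(0,1)$ satisfies $\gamma_a+\alpha\gamma_k=-\gamma_x/2$. Take $h=e_a+\alpha e_k$ and $h'=h+e_x+e_y$. Then $\gamma\cdot h=-\gamma_x/2>0$ and $\gamma\cdot h'=\gamma_x/2+\gamma_y<0$.

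By (5), for a sufficiently small $\sigma>0$,

$$f(z^0+2\sigma h)<f(z^0+\sigma h),\qquad f(z^0-2\sigma h')<f(z^0-\sigma h').$$

Choose $0<\varepsilon\le\sigma$ so small that the first inequality persists with $z=z^0+\varepsilon e_x$ in place of $z^0$, and the second with $z'=z^0+\varepsilon e_y$. By convexity, every minimizer of $t\mapsto f(z+th)$ exceeds $\sigma$. So does every minimizer of $t'\mapsto f(z'-t'h')$. Lemma 3 now applies. Q.E.D.

Theorem 4 covers every norm, and the span $\max_iv_i-\min_iv_i$. It also covers the tempting simplification of Rule B that minimizes $\sum_{i\in\Omega}v_i$ over the nonnegative solutions. That simplification agrees with Rule B in deterministic programs, so random transitions are necessary in Theorem 4.

We conclude with a family in which the boundary between success and failure can be drawn exactly. Given a continuous, strictly decreasing function $\varphi:\mathbb R\to\mathbb R$ and a number $\lambda$, choose $v\in V$ so that

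$$\sum_{i\in\Omega}\Phi_i^m\varphi(v_i)=\lambda\qquad(m=1,\dots,n).\tag{6}$$

There is at most one such $v$, since two solutions $v,w$ satisfy $\sum_i(v_i-w_i)(\varphi(v_i)-\varphi(w_i))=0$.

THEOREM 5. *Suppose that (6) is solvable in every solution set, for every $N$. The resulting selection rule is anticycling if and only if $\varphi$ is everywhere positive. Otherwise it fails in a deterministic program on four states.*

PROOF. The range of $\varphi$ is an open interval $D$. Taking $V=\operatorname{span}\{\mathbf 1\}$ shows that $\lambda/N\in D$ for every $N$.

Suppose $\varphi>0$. Then $\lambda>0$. Put $F(v)=\sum_i\psi(v_i)$, where $\psi'=-\varphi/\lambda$. This function is strictly convex and nonincreasing. Equation (6) says that the derivative of $J$ along each $\Phi^m$ vanishes. Its solution is therefore the unique minimizer of $J$ on $V$, and Theorem 1 applies.

Suppose instead that $\varphi$ is not everywhere positive. Then $D$ contains a negative number. As it also contains every $\lambda/N$, it contains all negative numbers sufficiently close to zero. Choose $\kappa>0$ with $\lambda+\kappa\in D$ and $-\kappa\in D$. On four states $a,b,x,y$, define $z^0$ and $\varepsilon>0$ by

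$$\varphi(z^0_a)=\varphi(z^0_b)=\lambda+\kappa,\qquad\varphi(z^0_x)=\varphi(z^0_y)=-\kappa,\qquad\varphi(z_a^0+\varepsilon)=\lambda.$$

Take $h=e_a$, $h'=\mathbf 1-e_b$, $z=z^0+\varepsilon e_x$ and $z'=z^0+\varepsilon e_y$.

On $V=z+\operatorname{span}\{\mathbf 1,h\}$, the absorption vectors are $e_a$ and $\mathbf 1-e_a$. Equation (6) raises $z_a$ by $\varepsilon$. It lowers the other three components by a common positive amount, because $\sum_{i\ne a}\varphi(z_i)<\lambda$. Hence $t>\varepsilon$ in Lemma 3. Interchanging $a$ with $b$ and $x$ with $y$ gives $t'>\varepsilon$, and the lemma applies. Q.E.D.

The Moore–Penrose rule is the case $\varphi(\xi)=-\xi$, $\lambda=0$. For $\varphi(\xi)=e^{-\xi}$ and $\lambda=1$, equation (6) is always solvable, because $J(v)\ge\sum_{i\in\theta}(e^{-v_i}+v_i)$ forces $J$ to attain its minimum on $V$. This gives a second anticycling selection rule, which involves no ties and does not depend on the numbering of the states.
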